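\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}

\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\dmin{d_{\rm min}}
\def\bd{\bar d}

\title{Identifying Mixed Multinomial Logit Models\\ on Comparison Graphs of Logarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oh and Shah proposed to learn a mixture of $r$ multinomial logit (MNL) models by asking each user about $\ell$ edges of a fixed sparse comparison graph. They analyzed independent answers, as a stand-in for answers read off one random ranking. We ask which graphs identify \emph{every} mixture, and find that the two models are exponentially far apart. With independent answers, the graph must be $(2r-1)$-edge-connected. With one ranking per user, degree just above $\log_2 r$ is enough, and this threshold is exact. With high probability, an Erd\H{o}s--R\'enyi graph of any density on $n$ objects identifies all mixtures of $r\le n/500$ components if and only if $r<2^{\dmin}$ and $\ell\ge 2r-1$, where $\dmin$ is the minimum degree. The same criterion holds for regular expanders of large girth. No rank, incoherence or genericity assumption is made. In particular, $O(n\log n)$ pairs identify all mixtures with linearly many components. For fixed $r\ge4$ and large even $n$, the smallest identifying design has exactly $(\lfloor\log_2 r\rfloor+1)n/2$ pairs.
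\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
A system that collects preferences over many objects can usually ask about only a small fraction of the pairs. These pairs form a comparison graph. If all users follow one MNL model, the graph determines the weights exactly when it is connected. A population with several types of users needs more, because the data must also show which weights belong to the same type. This paper determines how much more.

\medskip\noindent{\bf Mixed MNL.}
An MNL, or Plackett--Luce, model on $n\ge2$ objects is given by a weight vector $w\in(0,\infty)^n$. Draw independent exponential variables $T_v$ with rates $w_v$, and rank $u$ above $v$, written $u\succ v$, when $T_u<T_v$. Then $u\succ v$ has probability $w_u/(w_u+w_v)$, and the rankings induced on disjoint sets of objects are independent. Proportional vectors give the same model and count as the same component. A mixture of at most $r$ components is a probability distribution on components with at most $r$ atoms.

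\medskip\noindent{\bf Brief history.}
For one component, the role of the comparison graph has been studied from Ford \cite{Ford57} to Han, Luo and Xu \cite{HLX26}; see the survey \cite{FHLX26}. For mixtures, Oh and Shah \cite{OS14} gave a tensor algorithm that works on an expander with $O(n\log n)$ edges. It requires $r\ll n^{2/7}$ and a second moment matrix that is incoherent and has rank $r$.

Zhao, Piech and Xia \cite{ZPX16} showed that full rankings cannot identify all $r$-component mixtures unless $n\ge2r$. They proved the converse for $r=2$, and generic identifiability for larger $r$. Zhao and Xia \cite{ZX19} extended these results to top lists and rankings of subsets. Two-component mixtures have also been treated using small slates \cite{CKT18} and, generically, single comparisons \cite{ZZLL22}. For mixtures of deterministic permutations, about $\log_2 r$ comparisons per user are needed and suffice when all pairs are available \cite{AOSV14,MW22}. We know of no earlier work that determines which sparse graphs identify every MNL mixture.

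\medskip\noindent{\bf Problem.}
Fix a simple graph $G=([n],E)$. Each user draws a component $w$ from the mixture and, independently, receives a uniformly random set of $\ell$ edges (all edges if $\ell>|E|$). We observe these edges and the user's answers. There are two natural ways to generate the answers.
\begin{itemize}
\item In the \emph{ranking model}, the user draws one ranking from $w$ and answers according to it.
\item In the \emph{independent model}, the answers are independent, with $u\succ v$ having probability $w_u/(w_u+w_v)$.
\end{itemize}
Oh and Shah motivate their work by the first model and analyze the second. A footnote explains that the two are effectively the same. They do agree on pairs with no object in common, which is the typical case for small $\ell$. They differ on overlapping pairs: with equal weights, the answers $1\succ2$ and $2\succ3$ have joint probability $1/6$ in the first model and $1/4$ in the second. This dependence is well known, and is usually treated as a complication for estimators \cite{KO16}. We ask whether it changes the graphs on which mixtures can be identified.

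Connectivity is not enough, even in the ranking model. On the path with edges $12$ and $23$, consider the mixtures
\[
\tfrac13\,\delta_{(1,2,1)}+\tfrac23\,\delta_{(3,1,1)}
\qquad\text{and}\qquad
\tfrac13\,\delta_{(2,2,1)}+\tfrac23\,\delta_{(2,1,1)} .
\]
Under either one, object $2$ beats object $1$ with probability $7/18$, beats object $3$ with probability $5/9$, and beats both with probability $3/10$. So the data have the same law.

\medskip\noindent{\bf Contributions.}
We extend this example to show that a vertex of degree $d$ always conceals the difference between two mixtures of $2^d$ components. Our main result, Theorem~\ref{thm:exact}, gives the converse for Erd\H{o}s--R\'enyi graphs, the design suggested in \cite{OS14}, and for regular expanders of large girth. The independent model needs degree at least $2r-1$. Thus the dependence among a user's answers reduces the required degree exponentially.

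The proof rests on one observation. Comparisons along a path of $j$ edges can rule out $j$ values of the weight of its first vertex, while using only one neighbor of that vertex. One path can therefore discard half of the candidate components, and about $\log_2 r$ disjoint paths isolate a single component. Most of the work lies in finding these paths when the components are arbitrary.

\medskip\noindent{\bf Notations.}
For a vertex set $X$, let $\Gamma(X)$ be the set of vertices with a neighbor in $X$, and let $\partial X=\Gamma(X)\setminus X$. A \emph{unique neighbor} of $X$ is a vertex outside $X$ with exactly one neighbor in $X$. Their number is $U(X)$. We write $e(X)$ for the number of edges inside $X$, and $e(X,Z)$ for the number between disjoint sets $X$ and $Z$. The graph is an \emph{$\alpha$-expander} if $|\partial X|\ge\alpha|X|$ whenever $|X|\le n/2$. Expectation under the component $w$ is $\E_w$. The logarithm $\log$ is natural, and w.h.p.\ means with probability tending to one as $n\to\infty$.

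\section{Main result}

We first state conditions that apply to general graphs, and then show that they match on two families.

\medskip\noindent{\bf Definitions.}
We call $G$ \emph{$(r,\ell)$-identifying} if distinct mixtures of at most $r$ components always give distinct laws for a user's data. This refers to the ranking model unless we say otherwise. An \emph{$\ell$-test} is a real function of the answers on a fixed set of at most $\ell$ edges. Every such set is shown with positive probability. Hence two mixtures give the same law exactly when every $\ell$-test has the same mean under both.

\medskip\noindent{\bf Necessary conditions for identification.}
The second inequality below follows from the construction in \cite{ZPX16,ZX19}. The first is the obstruction created by the graph.

\begin{thm}\label{thm:necessary}
If $G$ is $(r,\ell)$-identifying, then $r<2^{\dmin}$ and $\min\{\ell,n-1\}\ge2r-1$.
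\end{thm}

\noindent{\bf Sufficient conditions for identification.}
Let $k$ and $s\le n/2$ be positive integers. Our two conditions concern only the graph.
\begin{itemize}
\item[C1.] Every $X$ with $s\le|X|\le n/2$ satisfies $|\partial X|\ge30s$.
\item[C2.] Every nonempty $X$ with $|X\cup\partial X|\le11s$ satisfies $U(X)\ge k$.
\end{itemize}
Condition (C1) excludes bottlenecks between large sets. For a single vertex, (C2) is a bound on the degree, and it asks larger sets to do no worse.

\begin{thm}\label{thm:sufficient}
Suppose that (C1) and (C2) hold. If $r<2^k$ and $2r\le s$, then $G$ is $(r,2r-1)$-identifying.
\end{thm}

In random graphs, single vertices are the only obstacle to (C2). This gives part (a) of the main theorem. Part (b) uses a variant of the argument that covers every degree $d\ge3$.

\begin{thm}\label{thm:exact}
The equivalence
\begin{equation}\label{eq:criterion}
G\text{ is $(r,\ell)$-identifying}\quad\Longleftrightarrow\quad r<2^{\dmin}\ \text{ and }\ \ell\ge2r-1
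\end{equation}
holds in both of the following settings.
\begin{itemize}
\item[(a)] Let $G\sim G(n,p)$, for any $p=p(n)$. Then w.h.p.\ \eqref{eq:criterion} holds simultaneously for all $\ell\ge1$ and all $1\le r\le n/500$.
\item[(b)] For every $d\ge3$ and $\alpha>0$ there is a $g$ such that \eqref{eq:criterion} holds for all $r,\ell\ge1$ on every $d$-regular $\alpha$-expander of girth at least $g$.
\end{itemize}
\end{thm}

For comparison, the independent model has a simple answer on every graph. It follows from an interpolation argument of the kind familiar for grouped samples and mixtures of product measures \cite{VS19,TMM18}.

\begin{propo}\label{prop:independent}
In the independent model, $G$ is $(r,\ell)$-identifying if and only if $G$ is $(2r-1)$-edge-connected and $\ell\ge2r-1$.
\end{propo}

\noindent{\bf An illustration of Theorem~\ref{thm:exact}.}
Take $\ell=2r-1$ throughout. If $np=5\log n$, a Chernoff bound gives $\dmin>\log_2n$ w.h.p. This graph has $O(n\log n)$ edges and identifies every mixture of up to $n/500$ components. By Theorem~\ref{thm:necessary}, even full rankings cannot go beyond $n/2$. In the independent model, the same graph handles only $O(\log n)$ components.

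For fixed $r$, the classical thresholds for minimum degree and connectivity \cite{Bol01} show that identification begins at
\[
np=\log n+\lfloor\log_2r\rfloor\log\log n+O(1).
\]
In the independent model, $\lfloor\log_2r\rfloor$ is replaced by $2r-2$.

Part (b) also settles the smallest design. For fixed $d\ge3$, a random $d$-regular graph is w.h.p.\ an $\alpha$-expander for some $\alpha=\alpha(d)>0$ \cite{Bol88}. For fixed $g$, it has girth at least $g$ with probability bounded away from zero \cite{Bol01}. So the graphs in (b) exist for all large even $n$. For fixed $r\ge4$ and all large even $n$, the fewest edges in an identifying graph is therefore exactly
\[
\big(\lfloor\log_2r\rfloor+1\big)\,n/2 .
\]
The independent model needs at least $(2r-1)n/2$. For example, a cubic expander of large girth identifies all mixtures of seven components, but not all mixtures of eight. With independent answers it already fails at three.

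\section{Construction of a separating test}

The difference of two distinct mixtures is a signed measure $\sum_{w\in W}c_w\delta_w$. Here $W$ consists of $m\le2r$ pairwise non-proportional vectors, and every $c_w$ is nonzero. We build an $(m-1)$-test $f$ such that $\E_wf\ne0$ for exactly one $w\in W$. Such a test has different means under the two mixtures.

There are two phases. The first sets aside the vectors that can be removed with one edge each, and confines the differences among the others to a small region. The second removes all but one of the others, using paths that enter this region. Proofs are in the supplementary material.

\subsection{Phase 1: Localization.}

An edge $uv$ \emph{separates} $w$ from $w'$ if $w_u/w_v\ne w'_u/w'_v$. A \emph{frame} for $W$ is a triple $(A,I,S)$, where $A\subseteq W$ is nonempty and $I,S$ are vertex sets with $I\cup\Gamma(I)\subseteq S$, such that the following hold.
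\begin{itemize}
\item[F1.] After rescaling, the vectors in $A$ coincide outside $S$.
\item[F2.] Let $b_1,\dots,b_h\in S\setminus I$ be distinct, where $h\ge0$, and let $j_1,\dots,j_h$ be positive integers with sum less than $m$. Then $G-S$ contains paths $Q_1,\dots,Q_h$ and edges $e_w$ for $w\in W\setminus A$, all pairwise vertex-disjoint. The path $Q_i$ has $j_i$ vertices and starts at a neighbor of $b_i$. The edge $e_w$ separates $w$ from every vector in $A$.
\end{itemize}
We always use the scaling in (F1). Property (F2) says that paths can leave $S$ from any chosen vertices of $S\setminus I$. Nothing is promised about the interior $I$.

\begin{lemma}\label{lem:frame}
If (C1) holds and $m\le s$, then $W$ has a frame with $|S|\le11s$.
\end{lemma}

\begin{lemma}\label{lem:girth}
For all $d\ge3$, $\alpha>0$ and $m\ge1$ there is a $g$ with the following property. On any $d$-regular $\alpha$-expander of girth at least $g$, every $W$ of size $m$ has a frame in which $G[S]$ is a forest.
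\end{lemma}

\subsection{Phase 2: Halving along paths.}

The next lemma is the only step that uses the dependence among answers.

\begin{lemma}\label{lem:path}
Let $u,x_1,\dots,x_j$ be a path in $G$. Fix positive values for the weights of $x_1,\dots,x_j$, and a set $D$ of $j$ positive numbers. There is a function $f$ of the answers on the $j$ edges of the path such that, for every $w$ taking the fixed values on $x_1,\dots,x_j$,
\[
\E_wf=0\quad\Longleftrightarrow\quad w_u\in D .
\]
\end{lemma}

Call a vertex \emph{constant} on a set of vectors if they all give it the same weight. To apply Lemma~\ref{lem:path} to a set of candidates, we need a path that is constant on them except at one end. Algorithm~\ref{algo:halve} grows such paths from $S\setminus I$ into $I$. The \emph{head} of a path is its newest vertex. A path advances only when its head has exactly one unvisited neighbor, so it never cuts off another unvisited vertex. This is the rule used in zero forcing \cite{AIM08}. Passing to a smallest class is the standard halving argument, used for mixtures of permutations in \cite{MW22}.

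\begin{algorithm}[h]
\caption{{\sc Halving}}\label{algo:halve}
\begin{algorithmic}[1]
\STATE {\bf Input}: a frame $(A,I,S)$
\STATE $X\leftarrow I$, $A_0\leftarrow A$, $h\leftarrow0$; start a live one-vertex path at each vertex of $S\setminus I$
\WHILE{$|A_h|>1$}
\IF{some live path $P$ has a head $u$ that is not constant on $A_h$}
\STATE split $A_h$ by the value of $w_u$, and let $A_{h+1}$ be a smallest class
\STATE $h\leftarrow h+1$, $P_h\leftarrow P$, $u_h\leftarrow u$; retire $P$
\ELSE
\STATE choose a live path whose head is a unique neighbor of $X$
\STATE extend it to the head's neighbor in $X$, and delete that vertex from $X$
\ENDIF
\ENDWHILE
\STATE {\bf Output}: $A_0\supset\dots\supset A_h$ and the paths $P_1,\dots,P_h$ with heads $u_1,\dots,u_h$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
Suppose that $|A|<2^{k+1}$ and that $U(X)\ge k$ for every nonempty $X\subseteq I$. Then Algorithm~\ref{algo:halve} never gets stuck, and ends with $|A_h|=1$. The paths $P_1,\dots,P_h$ are disjoint, lie in $S$ and start in $S\setminus I$. Every vertex of $P_i$ other than $u_i$ is constant on $A_{i-1}$.
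\end{lemma}

Combining the two phases gives the test.

\begin{thm}\label{thm:isolate}
Suppose that $m<2^{k+1}$ and that $W$ has a frame in which $U(X)\ge k$ for every nonempty $X\subseteq I$. Then some $(m-1)$-test $f$ has $\E_wf\ne0$ for exactly one $w\in W$.
\end{thm}

\section{Discussion}

For one MNL component, the ranking model and the independent model need the same graphs. For $r$ components, the degree they need is $\lfloor\log_2r\rfloor+1$ and $2r-1$, respectively. This does not conflict with the guarantees of \cite{OS14}, which concern well-conditioned mixtures. The gap arises when all mixtures must be identified, including those whose components disagree on only a few objects.

The gain comes entirely from users whose pairs overlap. Our tests are supported on disjoint paths, so a designer who chooses the questions can obtain the same identification by asking only along paths.

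These results concern identification. The test depends on the two mixtures being compared, and we give neither a sample complexity bound nor an efficient estimator. We also leave open a characterization for arbitrary graphs, and the best constant in place of $1/500$.

\newpage
\noindent{\Large\bf Supplementary material}
\appendix

\section{Proof of Theorems~\ref{thm:isolate} and~\ref{thm:sufficient}}\label{sec:main}

\noindent{\bf Theorem~\ref{thm:isolate}.}
Run Algorithm~\ref{algo:halve}, apply Lemma~\ref{lem:halve}, and write $A_h=\{w^*\}$. Let $D_i$ be the set of values of $w_{u_i}$ on $A_{i-1}\setminus A_i$, and put $j_i=|D_i|$. Then $w^*_{u_i}\notin D_i$ and $1\le j_i\le|A_{i-1}|-|A_i|$. In particular, $\sum_ij_i\le|A|-1$.

Let $b_i$ be the starting vertex of $P_i$, and take the paths $Q_i$ and edges $e_w$ from (F2). Walk from $u_i$ back along $P_i$ to $b_i$, continue along $Q_i$, and keep the first $j_i$ edges. Every vertex after $u_i$ on this path is constant on $A_{i-1}$, by Lemma~\ref{lem:halve} and (F1). So Lemma~\ref{lem:path} gives a function $f_i$ of these $j_i$ answers with
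\[
\E_wf_i=0\quad(w\in A_{i-1}\setminus A_i),\qquad \E_{w^*}f_i\ne0 .
\]
For $w\in W\setminus A$ with $e_w=uv$, put
\begin{equation}\label{eq:edge}
f_w=\one\{u\succ v\}-\frac{w_u}{w_u+w_v}.
\end{equation}
Then $\E_wf_w=0$. Also $\E_{w^*}f_w\ne0$, because $e_w$ separates $w$ from $w^*$.

Let $f=\prod_if_i\prod_{w\in W\setminus A}f_w$. The factors involve disjoint sets of objects, so they are independent under every component. Under $w^*$, all of their means are nonzero. Under any other member of $W$, at least one mean is zero. Finally, $f$ uses at most $(|A|-1)+|W\setminus A|=m-1$ edges. \qed

\medskip\noindent{\bf Theorem~\ref{thm:sufficient}.}
Write the difference of two distinct mixtures as $\sum_{w\in W}c_w\delta_w$, with all $c_w\ne0$. Then $m\le2r\le s$ and $m<2^{k+1}$. Lemma~\ref{lem:frame} gives a frame with $|S|\le11s$. Every nonempty $X\subseteq I$ has $X\cup\partial X\subseteq S$, so $U(X)\ge k$ by (C2). The means of the test from Theorem~\ref{thm:isolate} under the two mixtures differ by $c_{w^*}\E_{w^*}f\ne0$. \qed

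\section{Proof of the lemmas for Phase 1}

Fix a reference vector $w^\circ\in W$. Let $E_w$ be the set of edges that separate $w$ from $w^\circ$. The ratio $w_v/w^\circ_v$ is constant on any connected subgraph with no edge in $E_w$. A vertex set \emph{covers} a set of edges if it meets each of them.

\subsection{Proof of Lemma~\ref{lem:frame}}

We use two matching results. The first is the $3$-uniform case of Haxell's theorem.

\begin{lemma}[\cite{Hax95}]\label{lem:haxell}
Let $(H_j)_{j\in J}$ be a finite family of edge sets of a graph. Suppose that for every nonempty $J'\subseteq J$, no set of at most $3(|J'|-1)$ vertices covers $\bigcup_{j\in J'}H_j$. Then there are pairwise vertex-disjoint edges $e_j\in H_j$, $j\in J$.
\end{lemma}

The second is the online matching argument of Feldman, Friedman and Pippenger \cite{FFP88}. We include its proof in the form we need.

\begin{lemma}\label{lem:online}
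In a finite bipartite graph, let $\Lambda(X)$ be the neighborhood of a set $X$ of left vertices. Suppose that $|\Lambda(X)|\ge|X|$ when $|X|\le s$, and $|\Lambda(X)|\ge|X|+s$ when $s<|X|\le2s$. If up to $s$ distinct left vertices are presented one at a time, possibly adaptively, then each can be matched on arrival to an unused neighbor.
\end{lemma}

\begin{proof}
For a set $X$ of unmatched left vertices, let $\sigma(X)$ be its number of unused neighbors minus $|X|$. This function is submodular. We maintain $\sigma(X)\ge0$ for all such $X$ with $|X|\le2s$, which holds initially.

Suppose that fewer than $s$ vertices have been matched. Call $X$ \emph{tight} if $|X|\le2s$ and $\sigma(X)=0$. The second hypothesis shows that tight sets have size at most $s$. If $X$ and $Y$ are tight, then $|X\cup Y|\le2s$ and
\[
0\le\sigma(X\cup Y)\le\sigma(X)+\sigma(Y)-\sigma(X\cap Y)\le0 .
\]
So unions of tight sets are tight.

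When $x$ arrives, let $Z$ be the union of all tight sets that avoid $x$. Since $\sigma(Z)=0$ and $\sigma(Z\cup\{x\})\ge0$, the vertex $x$ has an unused neighbor outside $\Lambda(Z)$. Match $x$ to it. For sets avoiding $x$, this lowers $\sigma$ by at most one, and leaves it unchanged on the tight ones. The invariant is preserved.
\end{proof}

\noindent{\bf Choosing the triple.}
Call $(A,I,S)$ \emph{admissible} if $w^\circ\in A\subseteq W$, the set $S$ covers $E_w$ for every $w\in A$, and
\[
I\cup\Gamma(I)\subseteq S,\qquad|I|\le3s,\qquad|S|\le6|A|+5|I| .
\]
The triple $(\{w^\circ\},\emptyset,\emptyset)$ is admissible. Choose an admissible triple that maximizes $|A|+|I|$. Since $|A|\le s$, we have $|S|\le21s$. If $I$ had a subset of size $s$, its boundary would lie in $S$, contrary to (C1). Hence $|I|<s$, and so $|S|\le11s$.

Maximality has two consequences.
\begin{itemize}
\item[(i)] For nonempty $A'\subseteq W\setminus A$, no set of at most $6|A'|$ vertices covers the edges of $\bigcup_{w\in A'}E_w$ that lie in $G-S$. Otherwise we could add $A'$ to $A$ and the cover to $S$.
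\item[(ii)] Every nonempty $X\subseteq[n]\setminus I$ with $|X|\le2s$ has $|\Gamma(X)\setminus S|>4|X|$. Otherwise we could add $X$ to $I$ and $X\cup\Gamma(X)$ to $S$.
\end{itemize}

\noindent{\bf Checking (F1).}
A connected component $Z$ of $G-S$ satisfies $\Gamma(Z)\setminus S\subseteq Z$. So $|Z|>2s$ by (ii). If there were two components, the smaller would violate (C1), since its boundary lies in $S$. Thus $G-S$ is connected. For $w\in A$ it has no edge in $E_w$, so $w$ can be rescaled to equal $w^\circ$ outside $S$.

\medskip\noindent{\bf Checking (F2).}
For each $w\in W\setminus A$, take two copies of the set of edges of $E_w$ in $G-S$. By (i), Lemma~\ref{lem:haxell} applies to this family. It reserves two edges of $E_w$ for each such $w$, and all the reserved edges are vertex-disjoint. Partition $[n]\setminus S$ into \emph{blocks}: the four endpoints reserved for each $w$ form one block, and every other vertex is a block by itself.

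Form a bipartite graph with $[n]\setminus I$ on the left and the blocks on the right. Join a vertex to a block if it has a neighbor in that block. Then $|\Lambda(X)|\ge|\Gamma(X)\setminus S|/4$. By (ii), this is at least $|X|$ when $|X|\le s$. When $s<|X|\le2s$, condition (C1) applied to a subset of size $s$ gives
\[
|\Lambda(X)|\ge(30s-11s)/4\ge|X|+s .
\]
So Lemma~\ref{lem:online} applies.

To build $Q_i$, present $b_i$ and step to a neighbor of $b_i$ in the block that it receives. Present that vertex in turn, and continue until the path has $j_i$ vertices. The presented vertices are distinct, because the $b_i$ are distinct vertices of $S$ and the others lie in distinct blocks. Their total number is $\sum_ij_i<s$.

The resulting paths are disjoint, and together they use at most one vertex of each block. Therefore one of the two edges reserved for each $w$ is untouched. Call it $e_w$. It separates $w$ from $w^\circ$, and hence from all of $A$ by (F1). \qed

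\subsection{Proof of Lemma~\ref{lem:girth}}

For $L\ge1$, define
\[
L_1=mL(1+1/\alpha),\qquad L_2=(m+1)L_1,\qquad\varphi(L)=(d+1)L_2+3m .
\]
Let $\varphi^t$ denote the $t$-th iterate, and take an integer $g>\varphi^{m+1}(1)$. Let $\kappa_w$ be the smallest size of a cover of $E_w$. One of the $m+1$ intervals $(\varphi^t(1),\varphi^{t+1}(1)]$, $0\le t\le m$, contains no $\kappa_w$. Write this interval as $(L,\varphi(L)]$, and put $A=\{w:\kappa_w\le L\}$. Then $w^\circ\in A$, and $n\ge g>\varphi(L)\ge8L_1$.

\medskip\noindent{\bf Choosing $I$ and $S$.}
Let $C$ cover all the $E_w$ with $w\in A$, where $|C|\le mL$. By expansion, a union of components of $G-C$ that has at most $n/2$ vertices has at most $mL/\alpha$. Some component $R$ has more than $n/2$ vertices. Otherwise, adding components one at a time would give a union with size in $(mL/\alpha,2mL/\alpha]$, which is impossible because $2mL/\alpha\le n/2$. The complement of $R$ therefore has at most $L_1$ vertices. After rescaling, the vectors in $A$ equal $w^\circ$ on $R$.

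Start with $I=[n]\setminus R$. While a path of length at most $m+1$ joins two components of $G[I]$, add its vertices to $I$. Each step adds at most $m$ vertices and lowers the number of components. So at the end $|I|\le L_2$. Put $S=I\cup\partial I$. Then (F1) holds. Also $|S|\le(d+1)L_2<g$, so $G[S]$ is a forest.

\medskip\noindent{\bf Checking (F2).}
An \emph{ear} is a path or cycle $v_0v_1\cdots v_t$, with $2\le t\le m+1$, such that $v_0,v_t\in I$ and its other vertices lie outside $I$. There is no ear. Indeed, by construction its ends would lie in one component of $G[I]$, giving a cycle of length at most $L_2+m+1<g$.

Each $b_i$ has a neighbor $a_i\in I$. Continue the edge $a_ib_i$ by $j_i$ steps without backtracking. The girth makes this walk a path. Let $Q_i$ consist of its last $j_i$ vertices.

If $Q_i$ met $S$, we could stop at its first vertex in $S$ and, if that vertex is in $\partial I$, take one more step into $I$. This would give an ear, so $Q_i$ avoids $S$. If $Q_i$ met another path $Q_{i'}$, there would be a path from $b_i$ to $b_{i'}$ outside $I$ of length at most $j_i+j_{i'}\le m-1$. Adding $a_i$ and $a_{i'}$ would again give an ear. So the paths are disjoint.

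Finally, choose the edges $e_w$ one at a time. The set $S$, the paths and the earlier edges have at most $|S|+3m\le\varphi(L)<\kappa_w$ vertices in total. So some edge of $E_w$ avoids them all. \qed

\section{Proof of the lemmas for Phase 2}

\subsection{Proof of Lemma~\ref{lem:path}}

Put $\tau_i=w_{x_1}+\dots+w_{x_i}$, and let $\gamma_i>0$ be the probability that $x_1\succ\dots\succ x_i$. Set $\tau_0=0$ and $\gamma_0=1$. These numbers depend only on the fixed weights. Let $B_i$ be the event $u\succ x_1\succ\dots\succ x_i$, with $B_0$ the sure event. Each $B_i$ is determined by the answers on the path. By the memoryless property, its probability is $\gamma_iw_u/(w_u+\tau_i)$.

The $\tau_i$ are distinct. So partial fractions give constants $\beta_i$ with
\[
\frac{\prod_{z\in D}(t-z)}{\prod_{i=0}^j(t+\tau_i)}=\sum_{i=0}^j\frac{\beta_i}{t+\tau_i}.
\]
For $f=\sum_{i=0}^j(\beta_i/\gamma_i)\one_{B_i}$, we obtain
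\[
\E_wf=\frac{\prod_{z\in D}(w_u-z)}{\prod_{i=1}^j(w_u+\tau_i)},
\]
which vanishes exactly when $w_u\in D$. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}

The algorithm maintains three properties.
\begin{itemize}
\item[(1)] The live and retired paths partition $S\setminus X$.
\item[(2)] Every vertex of $\partial X$ is the head of a path.
\item[(3)] Every vertex outside $X$, other than the heads of live paths, is constant on $A_h$.
\end{itemize}
They hold initially, by $\Gamma(I)\subseteq S$ and (F1). Retiring a path preserves them, since its head is constant on the new class. When a path is extended, its old head is constant on $A_h$ and loses its only neighbor in $X$. So this step preserves them too.

Suppose that the algorithm reaches the second branch. By (3) and the branch condition, every vertex outside $X$ is constant on $A_h$. The set $A_h$ contains two distinct vectors, so $X\ne\emptyset$. Each retirement has at least halved the candidates, and hence
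\[
2\le|A_h|\le2^{-h}|A|<2^{k+1-h}.
\]
Thus $h<k$. The set $X$ has at least $k$ unique neighbors, all of which are heads by (2). Only $h$ heads are retired, so one of these unique neighbors is the head of a live path. The step can therefore be carried out.

Every iteration shrinks $X$ or the candidate set, so the algorithm ends. The claims about $P_i$ follow from (1) and (3) just before $P_i$ is retired. \qed

\section{Proof of Theorem~\ref{thm:necessary} and Proposition~\ref{prop:independent}}

Suppose that $\sum_ac_a\E_{w^a}f=0$ for every $\ell$-test $f$, where the $w^a$ are pairwise non-proportional, $r'\ge1$ of the $c_a$ are positive, and $r'$ are negative. Taking $f=1$ shows that the positive and negative parts have equal mass. After normalization, they are two distinct $r'$-component mixtures that give the same law. So $G$ is not $(r,\ell)$-identifying for any $r\ge r'$.

\medskip\noindent{\bf The number of comparisons.}
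We follow \cite{ZPX16,ZX19}. Suppose that $h=\min\{\ell,n-1\}\le2r-2$. Let $w(t)$ give weight $t$ to one object $v$ and weight $1$ to the others. Consider an $\ell$-test $f$. The connected component of $v$ in its edge set has $h'+1$ vertices, with $h'\le h$. A ranking of these vertices in which $j$ of them follow $v$ has probability
\[
\frac{t}{j!\,\prod_{i=j}^{h'}(t+i)} .
\]
The other answers are independent of this ranking, and their law does not involve $t$. Put $\pi(t)=\prod_{i=1}^h(t+i)$. It follows that $\pi(t)\E_{w(t)}f$ is a polynomial of degree at most $2r-2$. Its finite difference of order $2r-1$ vanishes:
\begin{equation}\label{eq:difference}
\sum_{t=1}^{2r}(-1)^t\binom{2r-1}{t-1}\pi(t)\,\E_{w(t)}f=0 .
\end{equation}
There are $r$ coefficients of each sign, so $G$ is not $(r,\ell)$-identifying.

\medskip\noindent{\bf The minimum degree.}
Let $v$ have neighbors $u_1,\dots,u_d$, and suppose that $r\ge2^d$. If $n=d+1$, then $n-1<2r-1$ and the previous argument applies. So assume $n\ge d+2$. For $\epsilon=(\epsilon_0,\dots,\epsilon_d)\in\{0,1\}^{d+1}$, write $|\epsilon|=\sum_{j=0}^d\epsilon_j$ and set
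\[
w^\epsilon_v=1+|\epsilon|,\qquad w^\epsilon_{u_j}=2-\epsilon_j\quad(1\le j\le d),\qquad
c_\epsilon=\frac{(-1)^{|\epsilon|}}{\prod_{j=1}^d(2-\epsilon_j)} .
\]
Give all other objects weight $1$. There is at least one such object, so these $2^{d+1}$ vectors are pairwise non-proportional.

Let $f$ be any function of the answers on $E$. Condition on $T_x=t_x$ for all $x\ne v$. As a function of $T_v$, the value of $f$ can jump only at $t_{u_1},\dots,t_{u_d}$. Its conditional mean is therefore
\[
\psi_0(t)+\sum_{j=1}^d\psi_j(t)\,e^{-w_vt_{u_j}},
\]
where the $\psi_j$ are bounded and do not depend on $w$. The density of $t$ under $w^\epsilon$, multiplied by $c_\epsilon$, is
\[
(-1)^{|\epsilon|}\,\rho(t)\exp\Big(-\sum_{i=1}^d(2-\epsilon_i)t_{u_i}\Big),
\]
where $\rho$ does not depend on $\epsilon$.

Multiply the last two displays. The term containing $\psi_0$ depends on $\epsilon_0$ only through its sign. For $j\ge1$, the term containing $\psi_j$ depends on $\epsilon_j$ only through its sign, because $w^\epsilon_v+w^\epsilon_{u_j}=3+\sum_{i\ne j}\epsilon_i$. So every term cancels when we sum over $\epsilon$. Integrating over $t$ gives $\sum_\epsilon c_\epsilon\E_{w^\epsilon}f=0$, with $2^d$ coefficients of each sign. This proves Theorem~\ref{thm:necessary}. \qed

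\medskip\noindent{\bf The independent model.}
Let $\lambda$ be the edge connectivity of $G$, and put $h=\min\{\ell,\lambda\}$. Suppose first that $h\le2r-2$. Let $w(t)$ equal $t$ on one side of a minimum cut and $1$ on the other. An $\ell$-test involves at most $h$ edges of the cut, and only these have laws that depend on $t$. So $(1+t)^h\E_{w(t)}f$ is a polynomial of degree at most $h$. Then \eqref{eq:difference} holds with $\pi(t)=(1+t)^h$, and identification fails.

Now suppose that $h\ge2r-1$. Let $W$ be the support of the difference of two distinct mixtures, and fix $w^\circ\in W$. For any other $w\in W$, the ratio $w_v/w^\circ_v$ is not constant in $v$. At least $2r-1$ edges leave any one of its level sets, and all of them separate $w$ from $w^\circ$. We can therefore choose distinct separating edges $e_w$ greedily. The corresponding factors \eqref{eq:edge} are independent in this model. Their product is a $(2r-1)$-test whose mean is nonzero under $w^\circ$ and zero under the rest of $W$. \qed

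\section{Proof of Theorem~\ref{thm:exact}}

The forward implication in \eqref{eq:criterion} is part of Theorem~\ref{thm:necessary}. For the converse we count unique neighbors. Given $X$, let $Z$ be the set of vertices outside $X$ with at least two neighbors in $X$. Then
\begin{equation}\label{eq:unique}
U(X)=\sum_{v\in X}\deg v-2e(X)-e(X,Z),\qquad e(X,Z)\ge2|Z| .
\end{equation}

\subsection{Erd\H{o}s--R\'enyi graphs}

Put $\bd=np$. By passing to subsequences, we may treat the ranges of $\bd$ below separately. If $\bd<0.9\log n$, then w.h.p.\ $G$ has an isolated vertex \cite{Bol01}, and both sides of \eqref{eq:criterion} are false. So assume $\bd\ge0.9\log n$, with $n$ large. Set
\[
s=\lfloor n/250\rfloor,\qquad k=\min\{\dmin,\lceil\log_2n\rceil\}\le2\log n .
\]
If $1\le r\le n/500$ and $r<2^{\dmin}$, then $2r\le s$ and $r<2^k$. By Theorem~\ref{thm:sufficient}, it suffices to show that (C1) and (C2) hold w.h.p.

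\medskip\noindent{\bf Checking (C1).}
The probability that some two disjoint sets of size $s$ have no edge between them is at most $4^ne^{-ps^2}=o(1)$. Outside this event, every $X$ with $s\le|X|\le n/2$ has $|\partial X|\ge n/2-s\ge30s$.

\medskip\noindent{\bf Checking (C2) for large sets or large degree.}
Let $x_0=\lceil1/(10p)\rceil=o(n)$. For a fixed set of size $x_0$, the size of the boundary is binomial with $n-x_0$ trials and success probability at least $1-e^{-0.1}>0.09$. There are $e^{o(n)}$ such sets. By a Chernoff bound, w.h.p.\ all of them have more than $0.05n>11s$ boundary vertices. Since $X\cup\partial X$ grows with $X$, condition (C2) then concerns only sets of size $x<x_0$. These have $px<0.1$.

For a fixed set of such a size, $U(X)$ is binomial with mean
\[
(n-x)\,xp\,(1-p)^{x-1}\ge0.89\,x\bd .
\]
Markov's inequality gives
\[
\prob\big(U(X)\le2\log n\big)\le n^6\,\E e^{-3U(X)}\le n^6e^{-0.84x\bd}.
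\]
So the expected number of sets of size $x$ with $U(X)\le2\log n$ is at most
\[
n^6\Big(\frac{en}{x}\,e^{-0.84\bd}\Big)^x .
\]
If $\bd\ge10\log n$, the sum over all $x\ge1$ is $o(1)$, and we are done. Otherwise the expression in parentheses is at most $1/2$ for $x\ge n^{1/3}$, so the sum over these $x$ is $o(1)$.

\medskip\noindent{\bf Checking (C2) for small sets.}
It remains to show that $U(X)\ge\dmin$ when $0.9\log n\le\bd\le10\log n$ and $1\le|X|<n^{1/3}$. Call a vertex \emph{light} if its degree is at most $30$. The following hold w.h.p.
\begin{itemize}
\item[R1.] Every set of $y\le\sqrt n$ vertices spans at most $4y/3$ edges.
\item[R2.] No two light vertices are within distance $4$ of each other.
\end{itemize}
Indeed, a union bound shows that (R1) fails with probability at most
\[
\sum_{1\le y\le\sqrt n}\Big(\frac{en}{y}\Big)^y(2yp)^{4y/3}
=\sum_{1\le y\le\sqrt n}\Big(e\,(2\bd)^{4/3}(y/n)^{1/3}\Big)^y=o(1).
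\]
Counting short paths with two light ends shows that (R2) fails with probability at most
\[
\sum_{j=1}^4n^{j+1}p^j\,\prob\big({\rm Bin}(n-5,p)\le30\big)^2\le n^{1-1.8+o(1)}=o(1).
\]

Let $1\le x=|X|<n^{1/3}$. Then $|Z|\le2x$. Otherwise $X$ and $2x+1$ vertices of $Z$ would span at least $4x+2>\frac43(3x+1)$ edges, contrary to (R1). In particular, any two vertices have at most four common neighbors. Applying (R1) to $X\cup Z$ gives $e(X)+e(X,Z)\le4x$. By \eqref{eq:unique},
\begin{equation}\label{eq:eight}
U(X)\ge\sum_{v\in X}(\deg v-8).
\end{equation}

If $x=1$, then $U(X)\ge\dmin$ trivially. If $x\ge2$ and $\dmin\ge16$, then \eqref{eq:eight} gives $U(X)\ge2(\dmin-8)\ge\dmin$. If every vertex of $X$ is light, then (R2) makes all of their neighbors unique neighbors of $X$, and again $U(X)\ge\dmin$.

In the remaining case, $\dmin\le15$ and the set $X'$ of non-light vertices of $X$ is nonempty. By \eqref{eq:eight}, $U(X')\ge23|X'|$. A unique neighbor of $X'$ is also a unique neighbor of $X$, unless it is light or adjacent to a light vertex. By (R2), each $v\in X'$ has at most one light vertex $z$ within distance $2$. The exceptional neighbors of $v$ are among $z$ and the common neighbors of $v$ and $z$, so there are at most five. Hence $U(X)\ge18|X'|>\dmin$. This proves (C2), and with it part (a). \qed

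\subsection{Expanders of large girth}

Choose $g$ so that Lemma~\ref{lem:girth} applies for every $m<2^{d+1}$. Let $r<2^d$, and let $W$ be the support of the difference of two distinct mixtures. Then $m\le2r<2^{d+1}$, so $W$ has a frame in which $G[S]$ is a forest.

For nonempty $X\subseteq I$, we have $X\cup Z\subseteq S$. Therefore
\[
e(X)+e(X,Z)\le|X|+|Z|-1\le|X|-1+\tfrac12e(X,Z).
\]
By \eqref{eq:unique}, $U(X)\ge(d-2)|X|+2\ge d$. Theorem~\ref{thm:isolate} with $k=d$ now gives a $(2r-1)$-test whose means under the two mixtures differ. This proves part (b). \qed

\end{document}
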